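# Distributed Estimation of a Fleeing Parameter : The Price of Decentralization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of agents predicts a moving parameter from partial, noisy measurements, knowing only a bound on its squared path-length. We ask how much of the regret is caused by decentralization itself when the parameter can watch the measurements and flee. We show that the long-run minimax regret on any connected network is the value of an explicit semidefinite program. We then identify its excess over the centralized minimax regret, including the constant. For slow targets, the excess is a weighted mean graph distance. The relative error of this formula is at most a universal constant times the diameter times the filter bandwidth. For the best-tuned consensus+innovation update, the same leading term holds with distances replaced by hitting times. The excess of that update is therefore at least $\sqrt{n-1}$ times the optimal one, on every network of $n$ agents and for every mixing matrix. A relay update with messages of the same size is within a factor of three.

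## I. Introduction

In distributed estimation, agents with incomplete views of a parameter recover it by communicating with their neighbors. A standard method is the *consensus+innovation* update, which averages the neighbors' estimates and adds a correction from the latest measurement. For a fixed parameter, such updates can match the asymptotic variance of a fusion center [2].

Online learning offers a way to treat parameters that move with no known dynamics. A learner announces a prediction, an adversary responds, and the *dynamic regret* is bounded in terms of the movement of a benchmark [3]. Shahrampour, Rakhlin and Jadbabaie [1] brought this view to distributed estimation. If the squared path-length over $T$ rounds is $vT$, they bound the average regret of a consensus+innovation update by $O(v^{1/3})$. They interpret this regret as a comparison between decentralized and centralized estimation.

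Their benchmark, however, is the true parameter. A fusion center also suffers regret of order $v^{1/3}$ against it, so the bound does not tell us what the network costs. We study the quantity that does:
$$\textbf{Price}=\text{Best Decentralized Regret}-\text{Best Centralized Regret}.$$
We also let the target act as an adversary does in online learning: it may react to everything the agents have measured. *What is the price against such a target, and does consensus+innovation pay more than it must?*

We answer both parts. Let $H_i$ be the observation matrix of agent $i$, let $S=\sum_iH_i^\top H_i$, and let $D_{ij}$ be the graph distance. On any fixed network with unit noise, as $v\to0$ and $vT\to\infty$,
$$\textbf{Price}\sim\Big(\frac{4v}{\operatorname{tr}S^{1/2}}\Big)^{2/3}\,\frac1n\sum_{i,j}\|H_i\|_F^2\,D_{ij}.\tag{1}$$
Consensus+innovation pays the same expression with hitting times of a random walk in place of distances. We also prove a non-asymptotic form of (1) with universal constants, and an exact characterization of the long-run minimax regret at every drift level.

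### Related Work

For a single agent, the order $v^{1/3}$ is understood: see Baby and Wang [4] and the recent matching bounds of Khodadadian [5]. For networks, regret bounds in terms of the spectral gap appear in [6], and nearly matching bounds for static regret appear in [7]. Results that hold up to constant factors cannot determine the price, which is of lower order than the regret. When the dynamics are known, Das and Moura [8] optimize the gains of a consensus+innovation filter. Afshari and Mahajan [9] treat delayed information by separating common from local data, a device we also use. Jadbabaie and Olshevsky [10] express the disagreement of noisy consensus through hitting times of the two-step walk, the same quantities that arise here. Berthier et al. [11] compare gossip with averaging over graph balls and with message passing on trees.

Our centralized starting point has close precedents. Filtering games against an energy-penalized disturbance are studied through coupled Riccati equations by Yaesh and Shaked [12]. Moreover, differencing scalar observations turns the target into a feedback encoder for a channel with moving-average noise, with path-length as its energy. The scalar case of Lemma 1 is in substance Kim's solution of that channel [13], and our fleeing target is a Schalkwijk–Kailath scheme [14]. The time-averaging argument in Theorem 1 follows Sabag, Kostina and Hassibi [15]. These works have a single receiver. Our contribution is the network theory, namely Lemma 2 and Theorems 1–3.

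### Organization

Section II defines the game. Section III states the results and discusses them, and Section IV concludes. All proofs are collected in Section V.

## II. Problem Formulation

### A. Nomenclature

| Symbol | Meaning |
|---|---|
| $[n]$ | The set $\{1,\dots,n\}$ |
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_F$ | Euclidean or spectral norm, Frobenius norm |
| $\preceq$ | Positive semidefinite order |
| $\mathbb 1$ | Vector of all ones |
| $D_{ij}$, $D$ | Graph distance, diameter |
| $\bar D_i$ | Mean distance $\frac1n\sum_jD_{ij}$ |

Omitting the agent index means stacking over agents. Unless stated otherwise, sequences vanish for $t\le0$ and all estimates start from zero at $t=1$.

### B. Observation Model and Regret Definition

In round $t$, each agent $i\in[n]$ predicts the target $\theta_t\in\mathbb R^d$ by $\hat\theta_{i,t}$ and then observes
$$y_{i,t}=H_i\theta_t+w_{i,t}\in\mathbb R^{m_i}.$$

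**Assumption 1.** The vectors $w_{i,t}$ are independent standard Gaussians, and $S=\sum_iH_i^\top H_i$ is invertible.

Any other common noise variance is handled by scaling. After a rotation, we may take $S=\operatorname{diag}(s_1,\dots,s_d)$.

**Definition 1.** A *target of drift* $v>0$ starts from $\theta_0=0$ and chooses $\theta_t$ as a function of $y_1,\dots,y_{t-1}$ and private randomness. Its path-length $C_T=\sum_{t=1}^T\|\theta_t-\theta_{t-1}\|^2$ must satisfy $\mathbb E\,C_T\le vT$.

Deterministic paths, as treated in [1], are a special case. With the network loss $\ell_t(\theta)=\sum_i\mathbb E\|y_{i,t}-H_i\theta\|^2$, the regret of [1] is
$$\mathbf{Reg}_T=\frac1{nT}\sum_{t,j}\big(\ell_t(\hat\theta_{j,t})-\ell_t(\theta_t)\big)=\frac1{nT}\sum_{t,j}\mathbb E\big\|S^{1/2}(\hat\theta_{j,t}-\theta_t)\big\|^2.$$

### C. Network Model and Estimation Updates

The agents form a connected graph $G$ with $n\ge2$, and information crosses one edge per round. A *decentralized algorithm* lets $\hat\theta_{j,t}$ be any function of
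$$\{y_{i,s}:\ i\in[n],\ s\le t-1-D_{ij}\}.$$
Let $\mathcal R_T^G$ be the infimum over such algorithms of the largest regret over targets of drift $v$. Let $\mathcal R_T^c$ be the centralized value, obtained by setting every $D_{ij}$ to zero. For a given algorithm, we write
$$U=\limsup_{T\to\infty}\ \sup_{\text{targets of drift }v}\mathbf{Reg}_T.$$

We consider three updates. The *centralized filter* with gain $K$ is
$$\hat\theta^c_{t+1}=\hat\theta^c_t+K\sum_iH_i^\top\eta_{i,t},\qquad \eta_{i,t}=y_{i,t}-H_i\hat\theta^c_t.\tag{2}$$
The *consensus+innovation update* with gains $K_j\in\mathbb R^{d\times m_j}$ is
$$\hat\theta_{j,t+1}=\sum_k[P]_{jk}\hat\theta_{k,t}+K_j\big(y_{j,t}-H_j\hat\theta_{j,t}\big).\tag{3}$$
The update of [1] is the case $K_j=\alpha H_j^\top$.

**Assumption 2.** The matrix $P$ is symmetric, stochastic, irreducible and aperiodic, and $[P]_{jk}=0$ whenever $D_{jk}>1$.

Finally, given integer delays $L_{ij}\ge D_{ij}$, the *relay update* runs (2) on delayed data:
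$$\hat\theta_{j,t+1}=\hat\theta_{j,t}+K\Big(\sum_iH_i^\top y_{i,t-L_{ij}}-S\hat\theta_{j,t}\Big).\tag{4}$$

## III. Main Results

We first solve the centralized game, then the game on a network, and then compare the two.

### A. The Fleeing Target and the Minimax Regret

Define $\mu\in(0,1/\|S\|)$ and $x_1,\dots,x_d\in(0,1)$ by
$$(1-x_k)(1-x_k^3)=\mu s_k,\qquad \sum_k\frac{(1-x_k)^2(x_k^{-2}-1)}{s_k}=v.\tag{5}$$
The solution is unique, because the sum increases continuously from $0$ to $\infty$ with $\mu$. From now on,
$$X=\operatorname{diag}(x_k),\quad A=I-X^2,\quad K=S^{-1}A,\quad \Sigma=X^{-2}-I,\quad V_c=\operatorname{tr}\Sigma.$$
We call $a=\|A\|$ the *bandwidth* of the filter. We also set
$$\kappa=\big(4v/\operatorname{tr}S^{1/2}\big)^{1/3},\qquad t_0=\big\lceil2D^2+2\|S^{-1}\|V_c/v\big\rceil.$$

**Lemma 1.** *For all $T$ and $v$,*
$$(1-t_0/T)V_c\le\mathcal R_T^c\le V_c,$$
*and the filter (2) achieves the upper bound. As $v\to0$, we have $A=\kappa S^{1/2}+O(\kappa^2)$ and $V_c=\kappa\operatorname{tr}S^{1/2}+O(\kappa^2)$.*

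The lower bound comes from the *fleeing target*
$$\theta_1\sim N(0,S^{-1}\Sigma),\qquad \theta_{t+1}=\hat\theta^c_{t+1}+X^{-1}\big(\theta_t-\hat\theta^c_{t+1}\big).\tag{6}$$
It moves away from the centralized prediction. Although (2) assumes no dynamics, it is the exact Bayes predictor for this target.

On a network, the state of the game includes the measurements still in transit. View a matrix $\Gamma\succeq0$ of order $2d+D\sum_im_i$ as the covariance of a centered Gaussian vector
$$Z=(\vartheta,\vartheta^-,Y_1,\dots,Y_D).$$
Its parts stand for the current target, the previous target, and the measurements $Y_l=(Y_{i,l})_{i\in[n]}$ of age $l$. Let $Z^-$ be $Z$ without $\vartheta$, and let $\Gamma^-$ be its covariance. Put $Y_{i,0}=H_i\vartheta+w_i$ with fresh standard noise, and define
$$\Phi(\Gamma)=\frac1n\sum_j\operatorname{tr}\Big(S\operatorname{Cov}\big(\vartheta\mid Y_{i,l}:\ i\in[n],\ D_{ij}<l\le D\big)\Big),$$
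$$\Psi(\Gamma)=\operatorname{Cov}\big((\vartheta,Y_0,\dots,Y_{D-1})\mid Y_D\big).$$

**Theorem 1.** *Under Assumption 1, let*
$$V_G=\sup\big\{\Phi(\Gamma):\ \Gamma\succeq0,\ \ \Gamma^-\preceq\Psi(\Gamma),\ \ \mathbb E\|\vartheta-\vartheta^-\|^2\le v\big\}.\tag{7}$$
*For every connected $G$ and all $T$ and $v$,*
$$(1-t_0/T)V_G\le\mathcal R_T^G\le V_G.$$
*The upper bound remains true if only linear algorithms are allowed.*

Conditional covariances are Schur complements, so (7) is a semidefinite program. Its size does not depend on $T$.

### B. A Distance Formula for the Price

A target can exploit any deviation of the agents from (2). The next lemma shows that it gains little by doing so. The cost of a small deviation is essentially its energy.

**Lemma 2.** *Suppose that an algorithm satisfies*
$$S^{1/2}\big(\hat\theta^c_t-\hat\theta_{j,t}\big)=\sum_{l\ge0}F_{j,l}\,\eta_{t-1-l}$$
*for fixed matrices $F_{j,l}$. Let $F_l$ be the vertical stack of the matrices $n^{-1/2}F_{j,l}$, and set*
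$$J=\sum_l\|F_l\|_F^2,\quad \beta=\sum_l\|F_l\|,\quad \gamma_1=\sum_l\|F_l\|_F,\quad \gamma_2=\sum_{k\ge0}\Big(\sum_{l\ge k}\|F_l\|_F^2\Big)^{1/2}.$$
*Then $U\ge V_c+J$. If $a\le1/2$ and $\beta\le1/20$, then also*
$$U\le V_c+J+200\big(a\gamma_1^2+a^2\gamma_2^2+\beta^2J\big).$$

Our main result follows from this lemma and a lower bound that holds for all algorithms.

**Theorem 2.** *Under Assumption 1, let*
$$\Pi=\sum_i\omega_i\bar D_i,\qquad \omega_i=\big\|S^{1/2}KH_i^\top\big\|_F^2.$$
*For every connected $G$ with $Da\le1/25$,*
$$(1-4Da)\,\Pi\ \le\ V_G-V_c\ \le\ (1+240Da)\,\Pi.$$

The hypothesis says that information crosses the network well within the memory $1/a$ of the filter. The constants do not depend on $n$, on $d$, or on the conditioning of $S$.

For fixed $G$ and $\{H_i\}$, Lemma 1 gives $\omega_i=\kappa^2\|H_i\|_F^2+O(\kappa^3)$ and $t_0=O(\kappa^{-2})$. Combining Lemma 1 with Theorems 1 and 2, we obtain, as $v\to0$,
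$$\mathcal R_T^G-\mathcal R_T^c=\kappa^2\Big(\sum_i\|H_i\|_F^2\bar D_i+O\Big(\kappa+\frac1{vT}\Big)\Big).$$
This proves (1). Once $S$ is given, a sensor enters the leading term only through its strength $\|H_i\|_F^2$ and its mean distance to the agents. The directions that it observes play no further role.

### C. Tuning the Updates

Define
$$\tau_i=\sum_{l\ge0}\big(n[P^{2l}]_{ii}-1\big).$$
This is the expected time for the chain $P^2$ to hit $i$ from a uniform start [16, Ch. 2]. Also let $\bar L_i=\frac1n\sum_jL_{ij}$.

**Theorem 3.** *Fix $G$, $\{H_i\}$, $P$ and $\{L_{ij}\}$ under Assumptions 1 and 2, and let $v\to0$.*

*(i) The update (3) with $K_j=nKH_j^\top$ satisfies*
$$U=V_c+\kappa^2\sum_i\|H_i\|_F^2\,\tau_i+O(\kappa^3).$$

*(ii) For any time-invariant gains $K_j$ in (3), which may depend on $v$,*
$$\liminf_{v\to0}\frac{U-V_c}{\kappa^2}\ge\sum_i\|H_i\|_F^2\,\tau_i.$$

*(iii) The update (4) satisfies*
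$$U=V_c+\kappa^2\sum_i\|H_i\|_F^2\,\bar L_i+O(\kappa^3).$$

*(iv) For every $i$, we have $\tau_i\ge\max\{n-1,\bar D_i^2\}\ge\sqrt{n-1}\,\bar D_i$.*

We note four consequences.

- **Consensus+innovation is optimal to first order, but never to second order.** Its excess over $V_c$ is asymptotically at least $\sqrt{n-1}$ times the price, whatever $P$ and the gains are. On the complete graph with uniform weights, the ratio is $n$.

- **Small messages suffice to avoid this loss.** Let $L_{ij}$ be the distances in a spanning tree. Along each tree edge, send the $d$-vector
$$g_{k\to j,t}=H_k^\top y_{k,t}+\sum_{i\sim k,\ i\ne j}g_{i\to k,t-1},$$
where $\sim$ denotes adjacency in the tree. The sum in (4) then equals $H_j^\top y_{j,t}+\sum_{k\sim j}g_{k\to j,t-1}$. If $G$ is a tree, this attains the price asymptotically. Otherwise, following an idea of Wong [17], take a shortest-path tree rooted at a minimizer $o$ of $\bar D_o$. Then $\bar L_i\le D_{io}+\bar D_o\le\bar D_i+2\bar D_o\le3\bar D_i$.

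- **A scalar step size is right only in the isotropic case.** If $S$ is a multiple of $I$, the gains in (i) give exactly the update of [1]. Otherwise, every scalar step size has $(U-V_c)/\kappa^2\to\infty$, as the proof of (ii) shows.

- **Reacting helps the target at first order.** On a deterministic path, the variance of (2) contributes at most $\operatorname{tr}\big(A(2I-A)^{-1}\big)$ to the regret. By Young's convolution inequality, the bias contributes at most $v\|SA^{-2}\|$. The sum is $(3/4+O(\kappa))V_c$. Our upper bounds thus cover deterministic paths, while the matching lower bounds need the target to react.

## IV. Concluding Remarks

We separated the regret caused by the network from the regret caused by noise and drift. Against a target that can flee, the second part is of order $v^{1/3}$ and the first is of order $v^{2/3}$. The coefficient of the network part is a mean distance for the best algorithm, and a mean hitting time for consensus+innovation.

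Several questions remain. We have not determined the price for targets that must fix their path in advance. When $Da$ is large, we know the minimax regret only through the program (7). We also do not know the smallest excess achievable with one $d$-vector per link on graphs with cycles, beyond the factor of three shown above.

## V. Appendix : Proofs

We use the normalized variables
$$z_t=S^{1/2}\theta_t,\quad c_t=S^{1/2}\hat\theta_t^c,\quad e_t=z_t-c_t,\quad \Delta_{j,t}=c_t-S^{1/2}\hat\theta_{j,t},\quad B_i=H_iS^{-1/2}.$$
The stacked matrix $B$ satisfies $B^\top B=I$, and
$$\eta_t=Be_t+w_t,\qquad c_{t+1}=c_t+AB^\top\eta_t=X^2c_t+AB^\top y_t,\qquad \omega_i=\|AB_i^\top\|_F^2.\tag{8}$$
For random sequences, write $\langle f,g\rangle=\frac1T\sum_{t=1}^T\mathbb E f_t^\top g_t$ and $|f|^2=\langle f,f\rangle$.

***Proof of Lemma 1.*** *Upper bound.* Put $u_t=z_t-z_{t-1}$ and $f_t=z_t-c_{t+1}$, so that $f_0=0$ and
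$$e_t=f_{t-1}+u_t,\qquad f_t=X^2e_t-AB^\top w_t.$$
Let $r_t=Xe_t-f_{t-1}$. The rule (6) is exactly the condition $r_t=0$ for $t\ge2$.

For $x\in(0,1)$, set $\Lambda=1/((1-x)(1-x^3))$ and $p=1/(x(1-x^3))$. Comparing coefficients shows that, for all real $e$ and $f$,
$$e^2+\frac\Lambda x(xe-f)^2=\Lambda(e-f)^2+pf^2-px^4e^2.$$
Apply this in coordinate $k$ with $(x,e,f)=(x_k,e_{t,k},f_{t-1,k})$. We have
$$x_k^4\,\mathbb Ee_{t,k}^2=\mathbb Ef_{t,k}^2-(1-x_k^2)^2,\qquad \sum_k\Lambda_ku_{t,k}^2=\|\theta_t-\theta_{t-1}\|^2/\mu.$$
The terms in $f$ telescope over $t$. With
$$q^2=\frac1T\sum_{t,k}\frac{\Lambda_k}{x_k}\mathbb Er_{t,k}^2,$$
we get $|e|^2+q^2\le\mathbb EC_T/(\mu T)+\sum_kp_k(1-x_k^2)^2$. By (5),
$$\frac v\mu+\sum_kp_k(1-x_k^2)^2=\sum_k(x_k^{-2}-1)\frac{(1-x_k)+x_k(1-x_k^2)}{1-x_k^3}=V_c.$$
Hence every target with finite expected path-length satisfies
$$|e|^2+q^2\le V_c+\frac1\mu\Big(\frac{\mathbb EC_T}T-v\Big).\tag{9}$$
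This gives the upper bound.

*Lower bound.* Under (6), all variables are jointly Gaussian. We claim that $e_t\sim N(0,\Sigma)$ is independent of $y_1,\dots,y_{t-1}$. This holds for $t=1$. If it holds at time $t$, then $X^2\Sigma=A$ gives
$$\mathbb Ef_t\eta_t^\top=X^2\Sigma B^\top-AB^\top=0,\qquad \operatorname{Cov}f_t=X^4\Sigma+A^2=A.$$
Thus $e_{t+1}=X^{-1}f_t$ has covariance $\Sigma$ and is independent of $y_1,\dots,y_t$, which proves the claim. It also follows that the $\eta_t$ are independent with covariance
$$\Omega=I+B\Sigma B^\top\succeq I.$$

By the claim, every algorithm incurs regret at least $V_c$ in each round. For $t\ge2$ we have $u_t=(I-X)e_t$, so each step costs $v$ in expectation by (5). The first step costs $\operatorname{tr}(S^{-1}\Sigma)\le vt_0$. If $T>t_0$, a target that stops moving after round $T-t_0$ therefore has drift $v$. This gives the lower bound, which is trivial for $T\le t_0$.

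*Expansion.* With $\nu=2\sqrt{\mu/3}$, the first equation in (5) gives $A=\nu S^{1/2}+O(\nu^2)$. The second gives $v=\frac14\nu^3\operatorname{tr}S^{1/2}+O(\nu^4)$. Hence $\nu=\kappa+O(\kappa^2)$. ∎

***Proof of Theorem 1.*** For jointly Gaussian vectors, $\operatorname{Cov}(\xi\mid\xi')$ is the minimum of $\operatorname{Cov}(\xi-R\xi')$ over matrices $R$ in the order $\preceq$. It is therefore concave in the joint covariance. So $\Phi$ and $\Psi$ are concave.

*Upper bound.* Let $\mathcal K$ be the set of second-moment matrices of $(\theta_t,w_t)_{t\le T}$ for which the noise block is the identity, $\mathbb E\theta_sw_t^\top=0$ for $s\le t$, and $\mathbb EC_T\le vT$. This set is convex and compact, and it contains the moment matrix of every target of drift $v$.

The regret of a linear algorithm is continuous, linear in the moment matrix, and convex in the coefficients of the algorithm. Since $\mathcal K$ is compact, Sion's minimax theorem [18] lets us exchange the infimum and the supremum. It thus suffices to bound the best linear regret for each element of $\mathcal K$. We may give the variables the centered Gaussian law with those moments, so that conditional means are linear.

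Let $\Gamma_t$ be the conditional covariance of
$$Z_t=(\theta_t,\theta_{t-1},y_{t-1},\dots,y_{t-D})$$
given $\{y_s:s<t-D\}$. Every agent knows these measurements, and agent $j$ also knows $y_{i,t-l}$ for $D_{ij}<l\le D$. Hence the best regret is $\frac1T\sum_t\Phi(\Gamma_t)$. Moreover, $\Gamma_1^-=0$ and $\Gamma_{t+1}^-=\Psi(\Gamma_t)$. The average $\bar\Gamma=\frac1T\sum_t\Gamma_t$ therefore satisfies
$$\bar\Gamma^-\preceq\frac1T\sum_{t=1}^T\Psi(\Gamma_t)\preceq\Psi(\bar\Gamma).$$
It also satisfies the drift constraint, since conditioning reduces variance. The best regret is then at most $\Phi(\bar\Gamma)\le V_G$.

*Lower bound.* Fix a feasible $\Gamma$. Write $\vartheta-\vartheta^-=RZ^-+\zeta$, where $\zeta$ is Gaussian and independent of $Z^-$. We construct a target and $\sigma$-fields $\mathcal G_t$ containing $\{y_s:s<t-D\}$ such that, given $\mathcal G_t$, the vector $Z_t$ is Gaussian with covariance $\Gamma$.

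The target first draws $Z_1\sim N(0,\Gamma)$ privately and moves to its first block. The other blocks form a fictitious past, and $\mathcal G_1$ is trivial.

Suppose the property holds at time $t$. Given $\mathcal G_t$ and $y_{t-D}$, the vector $(\theta_t,y_t,\dots,y_{t+1-D})$ is its conditional mean plus an independent residual with law $N(0,\Psi(\Gamma))$. The target knows this residual. Using private randomness, it splits the residual as $\xi+\xi'$, with independent centered Gaussian parts of covariances $\Gamma^-$ and $\Psi(\Gamma)-\Gamma^-$. Let $\mathcal G_{t+1}$ be generated by $\mathcal G_t$, $y_{t-D}$ and $\xi'$, and set
$$\theta_{t+1}=\theta_t+R\xi+\zeta_{t+1},$$
where $\zeta_{t+1}$ is a fresh copy of $\zeta$. The property now holds at time $t+1$, and the step costs at most $v$.

Even agents who are told $\mathcal G_t$ incur regret at least $\Phi(\Gamma)$ in round $t$. It remains to pay for the first step, which costs $b=\mathbb E\|\vartheta\|^2$. The number $b$ is also the least mean-square error for $\theta_t$ given $\mathcal G_t$. Since $\hat\theta^c_{t-D}$ is $\mathcal G_t$-measurable, for $t>D$ we have
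$$b\le2D^2v+2\|S^{-1}\|\,\mathbb E\|e_{t-D}\|^2.$$
Averaging over an arbitrarily long run and using (9) gives $b\le vt_0$. In particular, $V_G$ is finite. Stopping after round $T-t_0$ yields a target of drift $v$ that forces regret at least $(1-t_0/T)\Phi(\Gamma)$. ∎

***Proof of Lemma 2.*** The normalized error of agent $j$ is $e_t+\Delta_{j,t}$. Under (6), the regret in round $t$ is
$$V_c+\sum_{l\le t-2}\operatorname{tr}\big(F_l\Omega F_l^\top\big).$$
Stop this target after round $T-t_0$ and let $T\to\infty$. Since $\Omega\succeq I$, we get $U\ge V_c+J$, even if $J=\infty$.

For the upper bound, fix a target of drift $v$. Write $(Fg)_t=\sum_lF_lg_{t-1-l}$ and $\bar F_l=\frac1n\sum_jF_{j,l}$. Both norms of $\bar F_l$ are at most those of $F_l$, and
$$\mathbf{Reg}_T=|e|^2+2\langle e,\bar F\eta\rangle+|F\eta|^2.\tag{10}$$

Let $e^0$ and $\eta^0$ come from a separate run of (2) against (6), with the same noise and an independent initial point. Put $h=e-e^0$, so that $\eta=\eta^0+Bh$. We have
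$$e_{t+1}=Xe_t-X^{-1}AB^\top w_t+X^{-1}r_{t+1},\qquad e_1=X^{-1}r_1,$$
and $e^0$ obeys the same recursion without the term in $r$. Therefore
$$h_t=\sum_{k=0}^{t-1}X^{k-1}r_{t-k}-X^{t-1}e_1^0.\tag{11}$$
Since $a\le1/2$, each $x=x_k$ satisfies
$$\frac1{x^2(1-x)^2}=\frac\Lambda x\Big(1+x+\frac1x\Big)\le\frac{4\Lambda}x,\qquad 1-x\le a.$$
Young's convolution inequality, applied in each coordinate, now gives
$$|h|\le2q+o(1),\qquad |X^{-1}r|\le2aq.$$
Here and below, $o(1)$ refers to $T\to\infty$ and is uniform over targets, since $q^2\le V_c$ by (9).

We next bound the cross term in (10). The vector $e_t^0$ is independent of the past of $\eta^0$, so $\langle e^0,\bar F\eta^0\rangle=0$. Hence
$$\langle e,\bar F\eta\rangle=\langle e^0,\bar FBh\rangle+\langle h,\bar FBe^0\rangle+\langle h,\bar FBh\rangle+\langle h,\bar Fw\rangle.$$
Since $\|\Sigma\|\le2a$, Cauchy–Schwarz applied for each lag $l$ bounds each of the first two terms by $\sqrt{2a}\,\gamma_1|h|$. The third term is at most $\beta|h|^2$.

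For the fourth term, substitute (11). The vector $e_1^0$ is independent of the noise, and $r_{t-k}$ is independent of $w_{t-1-l}$ for $l<k$. Only the lags $l\ge k$ remain. Since the noise is white, Cauchy–Schwarz gives
$$\langle h,\bar Fw\rangle\le\gamma_2|X^{-1}r|\le2a\gamma_2q.$$

Finally, $|F\eta|\le\sqrt{(1+2a)J}+\beta|h|$, and $|e|^2\le V_c-q^2$ by (9). Substituting into (10),
$$\mathbf{Reg}_T\le V_c+(1+2a)J-(1-8\beta-4\beta^2)q^2+\big(8\sqrt{2a}\,\gamma_1+4a\gamma_2+4\beta\sqrt{2J}\big)q+o(1).$$
We have $1-8\beta-4\beta^2\ge1/2$. Maximizing over $q$, the two terms in $q$ contribute at most
$$192a\gamma_1^2+24a^2\gamma_2^2+48\beta^2J.$$
The bound $2aJ\le2a\gamma_1^2$ finishes the proof. ∎

***Proof of Theorem 2.*** Let $\varepsilon=Da$. At time $t$, every agent can compute $c_{t-D}$. For $0\le l<D$, put $\tilde y_l=y_{t-1-l}-Bc_{t-D}$. Iterating (8) gives
$$c_t=c_{t-D}+\sum_{l<D}\sum_iX^{2l}AB_i^\top\tilde y_{i,l}.$$
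Agent $j$ has received $\tilde y_{i,l}$ exactly when $l\ge D_{ij}$. Write the sum of the missing terms as $M_j\tilde y$. The $(i,l)$ block of $M_j$ is $X^{2l}AB_i^\top$ if $l<D_{ij}$, and zero otherwise. Since $(1-a)I\preceq X^2\preceq I$,
$$(1-a)^{2D}\,\Pi\le\frac1n\sum_j\|M_j\|_F^2\le\Pi.\tag{12}$$
Equation (8) also gives
$$\tilde y_l=\eta_{t-1-l}+\sum_{l<k<D}BAB^\top\eta_{t-1-k},\qquad \eta_{t-1-l}=\tilde y_l-\sum_{l<k<D}BX^{2(k-l-1)}AB^\top\tilde y_k.$$
Thus $\tilde y=N(\eta_{t-1},\dots,\eta_{t-D})$ for a block Toeplitz matrix $N$ with $\|N\|\le1+\varepsilon$ and $\|N^{-1}\|\le1+\varepsilon$.

*Lower bound.* Take the target (6) and $t>D$. The Gaussian vector $\tilde y$ is independent of $\{y_s:s<t-D\}$, and its covariance is at least $(1+\varepsilon)^{-2}I$. The same bound holds for the conditional covariance of any of its subvectors given the remaining coordinates. Also, $e_t$ is independent of all past measurements. Every estimate available to agent $j$ therefore has normalized mean-square error at least
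$$V_c+(1+\varepsilon)^{-2}\|M_j\|_F^2.$$
Average over $j$, and use (12) together with $(1-a)^{2D}(1+\varepsilon)^{-2}\ge1-4\varepsilon$. Stopping the target after round $T-t_0$ and letting $T\to\infty$ gives the lower bound, by Theorem 1.

*Upper bound.* Let agent $j$ use the normalized estimate $c_t-M_j\tilde y$, which it can compute. Lemma 2 applies with $[F_{j,0},\dots,F_{j,D-1}]=M_jN$ and $F_{j,l}=0$ for $l\ge D$. By (12), $J\le(1+\varepsilon)^2\Pi$.

The part of $M_j$ belonging to a single lag has norm at most $a$, so $\|F_{j,l}\|\le a(1+\varepsilon)$. Consequently,
$$\beta\le\varepsilon(1+\varepsilon)<1/20,\qquad \gamma_1^2\le DJ,\qquad \gamma_2^2\le D^2J.$$
Since $V_G\le U$ and $\varepsilon\le1/25$,
$$V_G-V_c\le(1+\varepsilon)^2\Big(1+200\big(\varepsilon+\varepsilon^2+\varepsilon^2(1+\varepsilon)^2\big)\Big)\Pi\le(1+240\varepsilon)\Pi.\qquad∎$$

***Proof of Theorem 3.*** Constants in this proof may depend on the fixed data, but not on $\kappa$ or $l$. Suppose that, for some $c>0$ and $\rho\in(0,1)$,
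$$\|F_l^\circ\|=O(\kappa\rho^l),\qquad \|F_l-F_l^\circ\|=O\big(\kappa^2(1-c\kappa)^l\big).\tag{13}$$
Summing geometric series gives $\beta=O(\kappa)$, $\gamma_1=O(\kappa)$, $\gamma_2=O(\kappa^{1/2})$ and $J=\sum_l\|F_l^\circ\|_F^2+O(\kappa^3)$. Since $a=O(\kappa)$, Lemma 2 yields
$$U=V_c+\sum_l\|F_l^\circ\|_F^2+O(\kappa^3).\tag{14}$$

*(i)* For arbitrary gains, subtracting (3) from (2) gives $\Delta_{t+1}=Q\Delta_t+\Xi\eta_t$. Here
$$Q=\mathcal P-\operatorname{diag}\big(S^{1/2}K_jB_j\big),\qquad \mathcal P=P\otimes I_d,$$
and the $(j,i)$ block of $\Xi$ is $AB_i^\top-1_{\{i=j\}}S^{1/2}K_j$. Thus $F_l=n^{-1/2}Q^l\Xi$.

For the stated gains, $S^{1/2}K_j=nAB_j^\top$. Let $F_l^\circ=n^{-1/2}\mathcal P^l\Xi$. The $(j,i)$ block of $\mathcal P^l\Xi$ is $(1-n[P^l]_{ji})AB_i^\top$. This proves the first bound in (13), and it gives
$$\sum_l\|F_l^\circ\|_F^2=\sum_i\omega_i\sum_l\big(n[P^{2l}]_{ii}-1\big)=\sum_i\omega_i\tau_i.\tag{15}$$

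To bound $Q^l$, conjugate $Q$ by $I_n\otimes A^{1/2}$, whose condition number stays bounded. The result is the symmetric matrix
$$\mathcal P-n\operatorname{diag}\big(A^{1/2}B_j^\top B_jA^{1/2}\big)=\mathcal P-\kappa W+O(\kappa^2),\qquad W=n\operatorname{diag}\big(S^{1/4}B_j^\top B_jS^{1/4}\big).$$
The kernel of $I-\mathcal P$ consists of the vectors $\mathbb 1\otimes\xi$, on which the quadratic form of $W$ equals $n\xi^\top S^{1/2}\xi$. Hence $I-\mathcal P+W\succ0$. For $\kappa\le1$ we have $I-\mathcal P+\kappa W\succeq\kappa(I-\mathcal P+W)$. So for small $\kappa$, the largest eigenvalue of $Q$ is at most $1-c\kappa$. The smallest stays away from $-1$ by aperiodicity. Therefore $\|Q^l\|=O((1-c\kappa)^l)$.

Since $\|Q-\mathcal P\|=O(\kappa)$, the identity
$$Q^l\Xi-\mathcal P^l\Xi=\sum_{k<l}Q^{l-1-k}(Q-\mathcal P)\mathcal P^k\Xi$$
gives the second bound in (13). Now apply (14) and (15).

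*(ii)* It suffices to consider a sequence $v\to0$ along which $(U-V_c)/\kappa^2$ is bounded. By Lemma 2, $U-V_c\ge J\ge\|\Xi\|_F^2/n$. Hence $\Xi=O(\kappa)$ and $K_j=O(\kappa)$. Along a subsequence, $\Xi/\kappa\to\Xi^*$ and $Q\to\mathcal P$. By Fatou's lemma,
$$\liminf\frac J{\kappa^2}\ge\frac1n\sum_l\|\mathcal P^l\Xi^*\|_F^2.$$
The right side is finite only if each block column of $\Xi^*$ sums to zero. Since $AB_i^\top/\kappa\to H_i^\top$, this forces $S^{1/2}K_i/\kappa\to nH_i^\top$. The computation in (15) then evaluates the right side as $\sum_i\|H_i\|_F^2\tau_i$.

If $K_i=\alpha H_i^\top$, multiply the forced limit by $H_i$ and sum over $i$. This gives $(\alpha/\kappa)S^{3/2}\to nS$, which is possible only when $S$ is a multiple of $I$.

*(iii)* Subtracting (4) from (2) gives
$$\Delta_{j,t+1}=X^2\Delta_{j,t}+A\sum_iB_i^\top\big(y_{i,t}-y_{i,t-L_{ij}}\big).$$
Let $\Delta_{j,t}^\circ=A\sum_i\sum_{l<L_{ij}}B_i^\top\eta_{i,t-1-l}$, and let $F_l^\circ$ be its stacked coefficients as in Lemma 2. They satisfy the first bound in (13), and $\sum_l\|F_l^\circ\|_F^2=\sum_i\omega_i\bar L_i$. Since $y_{i,s}=\eta_{i,s}+B_ic_s$, the remainder $\Delta'=\Delta-\Delta^\circ$ obeys
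$$\Delta'_{j,t+1}=X^2\Delta'_{j,t}-A\Delta_{j,t}^\circ+A\sum_iB_i^\top B_i\big(c_t-c_{t-L_{ij}}\big).$$
By (8), the last two terms combine boundedly many past innovations with coefficients $O(\kappa^2)$. Since $\|X^2\|\le1-c\kappa$, the second bound in (13) holds, and (14) applies.

*(iv)* Use the inner product $(f,g)=f^\top g/n$ on $\mathbb R^n$. Let $g_j=n1_{\{j=i\}}-1$ and $f_j=D_{ij}-\bar D_i$. Both vectors are orthogonal to $\mathbb 1$, and on that subspace
$$\tau_i=\sum_{l\ge0}(P^lg,P^lg)=\big(g,(I-P^2)^{-1}g\big).$$
The term $l=0$ equals $n-1$. Also $(f,g)=-\bar D_i$, and since $f$ changes by at most one across an edge,
$$\big(f,(I-P^2)f\big)\le2\big(f,(I-P)f\big)=\frac1n\sum_{j,k}[P]_{jk}(f_j-f_k)^2\le1.$$
Cauchy–Schwarz gives $\bar D_i^2\le\tau_i$. ∎
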